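# Networks of incoherent feedforward circuits as controllers of heterogeneous populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a population of clones controlled by an arbitrary finite network of scale-invariant incoherent feedforward loops (IFFL's), without autocatalysis. We determine which wiring diagrams guarantee, for all parameter values, that each clone has a growth exponent independent of the initial state. The condition is that no feedback cycle contain an edge along which a detector kills a clone that it does not sense. The exponents are then given by a finite algorithm, and the common growth rates at which the population is exponentially eliminated form a finite union of intervals. In every network, clones that are exponentially eliminated one at a time are also eliminated together, even under sufficiently rare mutation. Without the wiring condition, the set of growth rates in $[1,2]$ at which all solutions are exponentially eliminated can be any effective $F_\sigma$ set, for example a Cantor set. For one fixed network, membership in this set is undecidable.

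## 1 Introduction

We consider finitely many *clones* $i\in I$ and *detectors* $j\in J$, which evolve according to

$$\dot x_j=-a_jx_j+b_js_j,\qquad s_j=\sum_{i\in S_j}\beta_{ji}u_i \tag{1a}$$

$$\dot y_j=c_j\frac{s_j}{x_j}-\delta_jy_j \tag{1b}$$

$$\dot u_i=\Big(\lambda_i-\sum_j\kappa_{ij}y_j\Big)u_i. \tag{1c}$$

Here $S_j$ is the nonempty set of clones sensed by detector $j$. The constants $a_j,b_j,c_j,\delta_j,\beta_{ji}$ are positive, $\kappa_{ij}\ge0$, and the growth rates $\lambda_i$ may have either sign. Solutions are always taken to be positive. We write $|\cdot|$ for the maximum norm and $r^+=\max\{r,0\}$. We say that a solution is *eliminated* if

$$\limsup_{t\to\infty}\,t^{-1}\ln|u(t)|<0 .$$

The *wiring diagram* has an edge $i\to j$ when $i\in S_j$, and an edge $j\dashv i$ when $\kappa_{ij}>0$. We call $j\dashv i$ a *bystander edge* if $i\notin S_j$. A choice of parameters for a diagram makes $\beta_{ji}$ and $\kappa_{ij}$ positive exactly on its edges.

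The case of one clone and one detector was introduced by Sontag [17, 18] to model an immune response that reacts to the growth rate of a tumor or infection, as proposed in [1, 9]. The variable $u$ is the pathogen load, $y$ is an effector, and $x$ is a regulatory population. By reduction to a planar system, it is proved in [17] that $u\to0$ when $b\delta\lambda<ac\kappa$, and that $u\to\infty$ under the opposite inequality. With autocatalysis added to $y$, phase planes and simulations there show that the rates $\lambda$ leading to elimination can form a disconnected set.

Tumors and infections contain many variants, and they face many cross-reactive responses. We ask whether the growth rates still determine the outcome in that setting, and what the regions of elimination can look like. Both answers depend on the bystander edges.

Theorem 1 says that growth exponents exist and are independent of the initial state, for all parameters, if and only if no bystander edge lies on a directed cycle. It also computes them. Theorem 2 says that diversity and rare mutation cannot rescue clones that are each eliminated alone. This contrasts with models that have an antigenic diversity threshold [13].

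To describe the regions of elimination, give all clones the same rate $\lambda_i=\lambda$. The *elimination set* consists of those $\lambda$ for which every solution is eliminated. We obtain the following classification.

| Class of networks | Elimination sets |
|---|---|
| No bystander edges | An explicit half-line (Corollary 4.1). |
| No bystander edge on a cycle | A finite union of open intervals (Corollary 3.1). Within $[1,2]$, each such set occurs for some network (Corollary 5.2). |
| Unrestricted | Within $[1,2]$, each effective $F_\sigma$ set occurs for some network (Theorem 3). |

Thus disconnected regions do not require autocatalysis, and they can be extremely complicated. The networks of Theorem 3 are large and have exactly tuned gains. They also exploit the sensitivity of (1) to arbitrarily small populations. That theorem limits what can be predicted from the model, and we make no claim that real immune systems behave in this way.

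The proofs rest on one first integral per clone, which turns (1) into a system of running maxima with logarithmic errors. When each detector senses one clone, the error-free system is a Skorokhod reflection problem. Several ideas are borrowed:

- Smoothing a running maximum by a logarithm of an integral appears in [14].
- Spirals in three-dimensional reflection problems appear in [2, 5], and the contrast between even and odd rings of repressors appears in [16].
- Our algorithm for the exponents resembles progressive filling in max-min fair allocation [3].
- Simulating machines by piecewise-linear maps [10], and iterating a map with two clocked registers [6], are standard techniques.

The closest undecidability result is that of Gamarnik and Katz [7]. They use a cyclic clock and a counter machine to treat the Skorokhod problem from a *given* initial state. Theorem 3 concerns the smooth system (1), covers *all* initial states, and prescribes the whole elimination set. It does not settle their conjecture about attraction of all fluid paths to the origin. Undecidability of stability in other classes of systems is proved in [4, 11, 15], with a restarting machine in [11]. Graph conditions for non-monotone steady state responses are given in [19]. Our arguments do not assume convergence to a steady state.

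**Remark 1.1.** The relevant *gains* are

$$\gamma_{ij}:=\frac{c_j\kappa_{ij}}{b_j\delta_j}.$$

In all constructions we take $b_j=c_j=\delta_j=\beta_{ji}=1$, so that $\gamma_{ij}=\kappa_{ij}$. Since (1) is autonomous, we may start solutions at any convenient time $t_0$.

## 2 Responses of IFFL networks on a logarithmic scale

Introduce

$$w_i:=\ln u_i,\qquad L_j:=a_jt+\ln x_j,\qquad e_j:=a_jt+\max_{i\in S_j}w_i,\qquad p_j:=\frac{s_j}{x_j}.$$

We call $L_j$ the *level* of detector $j$. It is increasing, because $\dot L_j=b_jp_j$. Equations (1b) and (1c) give the identity

$$\frac{d}{dt}\Big(w_i+\sum_j\gamma_{ij}L_j-\sum_j\frac{\kappa_{ij}}{\delta_j}y_j\Big)=\lambda_i. \tag{2}$$

**Lemma 2.1.** A solution starting at $t_0\ge2$ exists for all $t\ge t_0$, and the $p_j$ and $y_j$ are bounded. Put $h_i:=w_i(t_0)+\sum_j\gamma_{ij}L_j(t_0)-\lambda_it_0$. For $t_0\le r\le t$,

$$w_i(t)=h_i+\lambda_it-\sum_j\gamma_{ij}L_j(t)+O(1), \tag{3}$$

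$$L_j(t)=\max\Big\{L_j(r),\ \max_{r\le s\le t}e_j(s)\Big\}+O(\ln t). \tag{4}$$

The constants depend only on the parameters, uniformly for bounded $\lambda_i$, and on an upper bound for the $p_j(t_0)$ and $y_j(t_0)$.

*Proof.* Let $\bar\lambda=\max_i\lambda_i$. Since $\dot s_j\le\bar\lambda s_j$, we have $\dot p_j\le p_j(a_j+\bar\lambda-b_jp_j)$. This bounds $p_j$, and then (1b) bounds $y_j$. Global existence follows, and (3) follows by integrating (2).

The bound on $p_j$ gives $L_j(s)\ge e_j(s)-O(1)$. Since $L_j$ increases, this proves the lower bound in (4). For the upper bound, use

$$\exp L_j(t)=\exp L_j(r)+b_j\int_r^t\sum_{i\in S_j}\beta_{ji}\exp\big(a_js+w_i(s)\big)\,ds .$$

The right side is at most $1+O(t)$ times the exponential of the maximum in (4). ∎

## 3 IFFL networks as feedback controllers

Suppose that each $w_i(t)/t$ has a finite limit $\mu_i$, which we call the *exponent* of clone $i$. Then (4) gives

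$$\frac{L_j(t)}t\to\Big(a_j+\max_{k\in S_j}\mu_k\Big)^+,$$

and (3) becomes the implicit equation

$$\mu_i+\sum_j\gamma_{ij}\Big(a_j+\max_{k\in S_j}\mu_k\Big)^+=\lambda_i\qquad(i\in I). \tag{5}$$

This calculation does not show that exponents exist, or that (5) determines them. We now settle both questions.

### 3.1 Analysis of the closed loop

**Theorem 1.** *For a wiring diagram, the following are equivalent.*

*(a) No bystander edge lies on a directed cycle.*

*(b) For every choice of parameters there is a vector $\mu$ such that every solution satisfies $t^{-1}\ln u_i(t)\to\mu_i$ for all $i$.*

*When these hold, $\mu$ is the unique solution of (5), and $\ln u_i(t)=\mu_it+O(\ln t)$.*

*Proof.* Assume (a). We enlarge, one clone at a time, a set $D$ of clones for which $w_k=\mu_kt+O(\ln t)$ has been proved. Initially $D$ is empty.

Among the strongly connected components that contain a clone outside $D$, choose one that cannot be reached from any of the others. Let $U$ be its set of clones outside $D$. If $i\in U$ and $j\dashv i$, then $S_j\subseteq D\cup U$. If this is a bystander edge, then $S_j\subseteq D$, since otherwise the edge would lie on a cycle.

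Let $\ell_j$ be the maximum of $0$ and the numbers $a_j+\mu_k$ with $k\in S_j\cap D$. For $i\in U$, define

$$\Phi_i(\nu):=\nu+\sum_{j:\,i\notin S_j}\gamma_{ij}\ell_j+\sum_{j:\,i\in S_j}\gamma_{ij}\max\{\ell_j,\,a_j+\nu\}.$$

This function is continuous and piecewise linear, with slopes at least $1$. Let $\nu_i$ be the unique solution of $\Phi_i(\nu_i)=\lambda_i$.

By (4), $L_j\ge\ell_jt-O(\ln t)$ for every $j$, and $L_j\ge a_jt+w_i-O(\ln t)$ when $i\in S_j$. Substitution in (3) gives $t\,\Phi_i(w_i/t)\le\lambda_it+O(\ln t)$. Therefore

$$w_i\le\nu_it+O(\ln t)\qquad\text{for all }i\in U.$$

Now choose $i\in U$ with the largest $\nu_i$. Insert these upper bounds in (4). For each $j\dashv i$ we obtain

$$L_j\le\max\{\ell_j,a_j+\nu_i\}\,t+O(\ln t)\quad\text{if }i\in S_j,\qquad L_j\le\ell_jt+O(\ln t)\quad\text{if }i\notin S_j .$$

Then (3) gives $w_i\ge\nu_it-O(\ln t)$. So we may add $i$ to $D$, with $\mu_i:=\nu_i$.

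This procedure depends only on the parameters, which proves (b) and the error estimate. It uses only (3) and (4). Any solution $\mu'$ of (5) gives linear functions $w_i=\mu'_it$ and $L_j=(a_j+\max_{k\in S_j}\mu'_k)^+t$ that satisfy these two relations. Hence $\mu'=\mu$.

Conversely, suppose that a bystander edge $j\dashv i$ lies on a cycle. Take a shortest path from $i$ to $j$, and number its clones and its detectors $1,\dots,k$ in order. Then clone $l$ is sensed by detector $l$, which kills clone $l+1$, with indices modulo $k$. We have $k\ge2$. By minimality, detector $l$ senses none of the clones $1,\dots,l-1$.

Put $G=8k$ and $N=G+1$. Give the $k$ killing edges of this cycle the gain $G$, and all other killing edges a small gain $\varepsilon$. Set

$$a_l=1+lN,\qquad \lambda_l=G-lN\qquad(1\le l\le k).$$

Off the cycle, set $a_j=1$ and $\lambda_i=-(k+1)N$. Then $a_l+\lambda_l=N$, whereas $a_j+\lambda_i\le0$ on every other sensing edge $i\to j$.

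Start at a large time $t_0$, with all $y_j=1$ and all $h_i=0$. Take $L_j(t_0)=0$ off the cycle. On the cycle take $L_l(t_0)\in\{0,Nt_0\}$, with no two cyclically consecutive zeros. Then $e_j(t_0)\le L_j(t_0)$ for all $j$, so the constants in Lemma 2.1 do not depend on $t_0$. Also $w_i(t)\le\lambda_it$, and hence $0\le L_j\le Nt+O(\ln t)$.

It follows that only clone $l$ contributes to the maximum in (4) for $L_l$. The variables $z_l:=L_l-t$ therefore satisfy, for $t_0\le r\le t$,

$$z_l(t)=\max\Big\{z_l(r)-(t-r),\ \max_{r\le s\le t}\big[-Gz_{l-1}(s)-(t-s)\big]\Big\}+\text{error}. \tag{6}$$

The error has size at most $\eta t$, where we can make $\eta<1/(12kG^k)$ by choosing first $\varepsilon$ and then $t_0$. The inequality $z_l(t)\ge z_l(r)-(t-r)$ holds exactly.

*Suppose that $k$ is even.* Start with $z_l=Gt_0$ for odd $l$ and $z_l=-t_0$ for even $l$. As long as $z_l\ge t$ for all odd $l$, (6) gives $z_l\le-t/2$ for all even $l$. This in turn gives $z_l\ge Gt/2-\eta t>t$ for all odd $l$. By continuity, these inequalities hold forever. Exchanging odd and even gives a second solution. The two cannot have the same exponents, because exponents determine $\lim L_l/t$.

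*Suppose that $k$ is odd.* If a solution has exponents, the limits $\zeta_l=\lim z_l/t$ satisfy

$$|\zeta_l-\psi(\zeta_{l-1})|\le\eta,\qquad \psi(\zeta):=\max\{-1,-G\zeta\}.$$

The iterate $\psi^k$ is nonincreasing and fixes $0$. Therefore

$$|\zeta_l|\le|\zeta_l-\psi^k(\zeta_l)|\le kG^k\eta<1 .$$

Call a time $r$ *good* if some $z_l(r)\le0$ and $Z:=\max_lz_l(r)\ge r$. Start with exactly one level on the cycle equal to zero, so that $t_0$ is good. We show that there are arbitrarily late good times, which contradicts $|\zeta_l|<1$.

At a good time $r$ there is an $l$ with $g:=z_l(r)^+-z_{l+1}(r)^+\ge Z/k$. Put $t=r+z_l(r)-g/2$. Then

$$r\Big(1+\frac1{2k}\Big)\le t\le2Z,\qquad \eta t\le g/6,$$

and $z_l\ge g/2$ throughout $[r,t]$. Two applications of (6) give

$$z_{l+1}(t)\le-g/3,\qquad z_{l+2}(t)\ge Gg/4\ge2Z\ge t .$$

So $t$ is good. In both cases, (b) fails. ∎

### 3.2 Regions of elimination

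**Corollary 3.1.** If no bystander edge lies on a cycle, the elimination set is a finite union of open intervals. At a rate outside this set, no solution is eliminated.

*Proof.* By (5), the graph of $\lambda\mapsto\mu$ is a finite union of closed polyhedra. Also $\mu_i\le\lambda$, and then (5) bounds $\mu$ locally from below. So $\mu$ is continuous and piecewise linear in $\lambda$. A solution is eliminated exactly when $\max_i\mu_i<0$. ∎

**Example 3.2.** Take two clones and two detectors, with $S_1=S_2=\{1\}$ and

$$a_1=4,\quad a_2=1,\quad\gamma_{11}=1,\quad\gamma_{12}=0,\quad\gamma_{21}=\tfrac25,\quad\gamma_{22}=\tfrac{16}5 .$$

For a common rate $\lambda\ge0$, Theorem 1 gives

$$\mu_1=\tfrac12(\lambda-4),\qquad\mu_2=\tfrac45\big(\lambda-1-2(\lambda-2)^+\big).$$

Every solution is eliminated for $\lambda<1$ and for $3<\lambda<4$. Every solution has $|u|\to\infty$ for $1<\lambda<3$ and for $\lambda>4$. The four alternating regimes of [17] thus occur without autocatalysis, from all initial states.

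## 4 Adding mutation

We now replace (1c) by

$$\dot u_i=\Big(\lambda_i-\sum_j\kappa_{ij}y_j\Big)u_i+\sum_{k\ne i}m_{ik}u_k,\qquad m_{ik}\ge0,\quad\sum_km_{ik}\le\varepsilon . \tag{1c'}$$

Losses through mutation are included in $\lambda_i$. The exponent $\mu_i^0$ that clone $i$ has when it is alone is the solution of

$$\mu_i^0+\sum_{j:\,i\in S_j}\gamma_{ij}(a_j+\mu_i^0)^+=\lambda_i .$$

Put $\mu^*=\max_i\mu_i^0$.

**Theorem 2.** *Fix any network (1). There are $C,\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, every solution of (1abc') satisfies*

$$\limsup_{t\to\infty}t^{-1}\ln|u(t)|\le\mu^*+C\varepsilon .$$

*If there are no bystander edges, then also $\liminf_{t\to\infty}t^{-1}\ln|u(t)|\ge\mu^*-C\varepsilon$.*

*Proof.* It suffices to treat $0<\varepsilon\le1$. Let $\nu=\mu^*+\Delta$, where $\Delta\in(0,1]$ will be chosen below. Constants denoted by $C$ depend only on the parameters of (1).

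Start at time $0$, and suppose that $e^{-\nu t}|u(t)|$ is unbounded. Let $T$ be the first time that it reaches a large value $M$, and let clone $i$ attain that value. Divide $u$ and $x$ by $Me^{\nu t}$. The equations keep their form, with $a_j'=a_j+\nu$ and $\lambda_k'=\lambda_k-\nu$. Now $|u|\le1$ on $[0,T]$, and $u_i(T)=1$.

Let $J'=\{j: i\in S_j,\ a_j+\mu^*>0\}$. The definition of $\mu^*$ gives

$$\lambda_i'-\sum_{j\in J'}\gamma_{ij}a_j'\le-\Delta .$$

For $j\in J'$, introduce a detector whose regulator has a floor:

$$\tilde x_j=x_j+\varepsilon,\qquad\tilde p_j=s_j/\tilde x_j,\qquad\dot{\tilde y}_j=c_j\tilde p_j-\delta_j\tilde y_j,\quad\tilde y_j(0)=0 .$$

Then $0\le\tilde y_j\le y_j$. For large $M$ we have $x_j(0)\le1$ and $\tilde p_j(0)\le1$. On $[0,T]$ we have $x_j\le C$ and $\dot s_j\le Cs_j+C\varepsilon$. Hence

$$\dot{\tilde p}_j\le\tilde p_j(C-b_j\tilde p_j)+C .$$

It follows that $\tilde p_j,\tilde y_j\le C$, and so $u_i/C\le\tilde x_j\le C$. Consider

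$$H:=\ln u_i+\sum_{j\in J'}\Big(\gamma_{ij}\ln\tilde x_j-\frac{\kappa_{ij}}{\delta_j}\tilde y_j\Big).$$

The bounds just obtained give $H\le\ln u_i+C_1$ and $H(T)\ge-C_1$. We have $(\ln\tilde x_j)^{\cdot}=b_j\tilde p_j-a_j'+a_j'\varepsilon/\tilde x_j$, so the cancellation in (2) yields

$$\dot H\le-\Delta+C_2\varepsilon/u_i .$$

Choose $\Delta=2C_2e^{2C_1}\varepsilon$, which is at most $1$ for small $\varepsilon$. Whenever $H\ge-C_1$ we have $u_i\ge e^{-2C_1}$, and therefore $\dot H<0$. But $H(0)<-C_1$ for large $M$, so $H$ cannot reach $-C_1$. This contradiction proves $|u(t)|=O(e^{\nu t})$.

For the lower bound, return to the original variables and choose $i$ with $\mu_i^0=\mu^*$. The upper bound and (1a) give $L_j\le(a_j+\nu)^+t+O(\ln t)$. With mutation, (2) holds with "$\ge$". Since $y_j>0$, we get

$$\liminf_{t\to\infty}\frac{w_i}t\ge\lambda_i-\sum_j\gamma_{ij}(a_j+\nu)^+ .$$

Without bystander edges, the right side is at least $\mu^*-\Delta\sum_j\gamma_{ij}$. ∎

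**Corollary 4.1.** Suppose that

$$\lambda_i<\sum_{j:\,i\in S_j}\gamma_{ij}a_j\qquad\text{for all }i .$$

Then every solution is eliminated, provided that $\varepsilon$ is sufficiently small. If $\varepsilon=0$ and there are no bystander edges, this condition is also necessary. In that case the elimination set is $(-\infty,\ \min_i\sum_j\gamma_{ij}a_j)$.

*Proof.* The condition says that $\mu^*<0$. ∎

## 5 Adding bystander feedback

We return to (1), with a common growth rate $\lambda\in[1,2]$.

A set $E\subseteq[1,2]$ is an *effective $F_\sigma$ set* if $E=[1,2]\setminus\bigcap_mU_m$, where each $U_m$ is a union of rational open intervals, and one algorithm lists these intervals together with their indices $m$. Examples are the middle-thirds Cantor set in $[1,2]$ and the rationals in $[1,2]$.

**Theorem 3.** *For $E\subseteq[1,2]$, the following are equivalent.*

*(a) $E$ is an effective $F_\sigma$ set.*

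*(b) There are a network (1), whose parameters other than $\lambda$ are rational, a nonempty open set $\Omega$ of initial states, and $\theta>0$, with these properties.*

- *If $\lambda\in E$, every solution satisfies $\limsup t^{-1}\ln|u(t)|\le-\theta$.*
- *If $\lambda\in[1,2]\setminus E$, every solution starting in $\Omega$ satisfies $\limsup t^{-1}\ln|u(t)|\ge\theta$.*

*(c) There are a network (1), whose parameters other than $\lambda$ are rational, and a rational initial state, such that $E$ is the set of $\lambda\in[1,2]$ for which the solution from that state is eliminated.*

We first show how levels can compute piecewise-linear functions. We then build a clock and a discrete-time system that recognizes $E$, and finally connect these parts.

### 5.1 Computing with detectors

Put $\Lambda(t)=t_0+\lambda(t-t_0)$. Certain detectors will be designated as *memories*. The *defect* of an initial state is the largest of the following numbers, evaluated at $t_0$:

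- all $p_j$ and $y_j$;
- all $|w_i+\sum_j\gamma_{ij}L_j-t_0|$;
- all $|L_j-e_j|$ for which $j$ is not a memory.

Every initial state has a finite defect.

We write $\phi\lesssim\psi$ if $\phi\le\psi+C\sqrt t$ for $t\ge t_0$, and $\phi\approx\psi$ if this holds in both directions. Unless stated otherwise, $C$ depends only on the finished network and on a bound for the defect. It does not depend on $t_0$ or $\lambda$. By Lemma 2.1,

$$w_i\approx\Lambda-\sum_j\gamma_{ij}L_j,\qquad\text{and}\qquad L_j(t)\approx\max_{[t_0,t]}e_j\quad\text{if $j$ is not a memory.}$$

Begin with a *reference* detector, with $a=3$, that senses one clone and kills it with gain $1$. We have $L_{\rm ref}\gtrsim e_{\rm ref}\approx3t+\Lambda-L_{\rm ref}$. Hence $L_{\rm ref}\gtrsim(3t+\Lambda)/2\gtrsim e_{\rm ref}$. Taking running maxima gives

$$L_{\rm ref}\approx(3t+\Lambda)/2 .$$

The reference clone has $w\approx(\Lambda-3t)/2\le-t/2$.

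All other detectors are called *cells*. Each cell senses its own private clones. These are killed by the reference detector with gain $2$, which replaces their drift $\Lambda$ by $-3t$. Additional killing only lowers them, so they all decay with exponent at most $-3$.

A cell with $a=4$, one clone, and no additional killing has level $L_{\rm unit}\approx t$. More generally, we can build a cell with any *input* of the form

$$e\approx\max_i\Big(q_it-\sum_kq_{ik}L_k\Big),\qquad q_i,q_{ik}\in\mathbb Q,\quad q_{ik}\ge0 . \tag{7}$$

To do so, pick a rational $Q\ge\max\{0,\max_iq_i\}$, and set $a=3+Q$. Use one clone for each $i$. Give it additional gains $q_{ik}$ from the detectors $k$, and $Q-q_i$ from the unit cell.

Call a level *regular* if it is $\approx$ a Lipschitz function, with a Lipschitz constant independent of the solution, of $\lambda$, and of later additions to the network. A *signal* is a function that is $\approx$ a rational linear combination of $t$ and regular levels. In particular, $\Lambda$ is a signal.

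**Lemma 5.1.** By adding finitely many cells and clones, we can do each of the following.

1. Supply any given signal as the input of a cell. If the cell is new, its level is regular.
2. Make any function obtained from given signals by rational linear combinations, maxima and minima into a signal.
3. For the level $A$ of any cell, even one whose input is yet to be specified, make
$$\tilde A(t):=\min_{t_0\le s\le t}\,[A(s)+t-s]$$
into a signal.
4. Given a signal $\phi$, add an *output clone* with $w\approx\epsilon\phi$, for some rational $\epsilon>0$.

*Proof.* If $L_k$ is regular, then $Rt-L_k$ is $\approx$ a nondecreasing function for a large rational $R$. A cell with this input has level $\approx Rt-L_k$. Using such cells, we can rewrite any signal so that all levels have nonpositive coefficients, as (7) requires. Running maxima preserve Lipschitz constants. This proves 1.

For signals $\phi_1,\phi_2$ and large $R$, a cell with input $\max\{\phi_1+Rt,\phi_2+Rt\}$ has level $\approx\max\{\phi_1,\phi_2\}+Rt$. Minima follow by changing signs. This proves 2.

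For 3, use a cell with input $t-A$. Its level is $\approx\max_{s\le t}(s-A(s))=t-\tilde A(t)$. This function is $1$-Lipschitz because $A$ increases.

For 4, choose $\epsilon$ so small that $\Lambda-\epsilon\phi$ is $\approx$ a nondecreasing function, and build a cell with this input. Let the output clone be killed by this cell alone, with gain $1$. No detector senses the output clone. ∎

**Corollary 5.2.** Every finite union of relatively open intervals in $[1,2]$ is the intersection with $[1,2]$ of the elimination set of a network that has no bystander edge on a cycle.

*Proof.* Write the set as $\{\lambda\in[1,2]:\psi(\lambda)<0\}$, with $\psi$ built from affine functions by maxima and minima. Lemma 5.1 holds equally with real coefficients and gains. Apply parts 2 and 4 to $\phi=t\,\psi(\Lambda/t)$. The output clone has exponent $\epsilon\psi(\lambda)$, and all other clones decay exponentially. The only cycle is the reference loop. ∎

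### 5.2 A clock

Add three memories with levels $Z_l$ and inputs $11t-10Z_{l-1}$, with indices modulo $3$. These levels are regular, because the running maximum of each input is $11$-Lipschitz. The signals $z_l:=Z_l-t$ satisfy (6) with $G=10$ and error $O(\sqrt t)$. Write $z=(z_0,z_1,z_2)$.

**Lemma 5.3.** Suppose that $r_0$ is sufficiently large in terms of the defect, and that

$$7r_0\le z_0(r_0)\le9r_0,\qquad|z_1(r_0)|,\ |z_2(r_0)|\le r_0/100 . \tag{8}$$

Then there are times $r_k$ with $r_{k+1}\ge8r_k$ and $r_{k+1}\approx9r_k$ such that, on *step $k$*, meaning the interval $[r_k,r_{k+1}]$,

$$z_{-k}\approx g-\tau,\qquad z_{1-k}\approx-\min\{\tau,10(g-\tau)\},\qquad z_{2-k}\approx\min\{10\tau,10g-\tau\}. \tag{9}$$

Here $\tau=t-r_k$ and $g=8r_k$. The constants may also depend on $r_0$, but they do not if $|z(r_0)-(8r_0,0,0)|\le1$.

*Proof.* Suppose that (8) holds at time $r$. Write $z(r)=(g,\alpha,\alpha')$, and consider $0\le\tau=t-r\le g$.

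We have $z_0\ge g-\tau$ exactly. By (6), $z_1\lesssim(\alpha-\tau)^+$, and therefore

$$-10z_2\lesssim100(\alpha-\tau)^+\le g-\tau .$$

Applying (6) to $z_0$ and then to $z_1$ now gives

$$z_0\approx g-\tau,\qquad z_1\approx\max\{\alpha-\tau,\,-10(g-\tau)\}.$$

One more application shows that $z_2$ differs from $\min\{10\tau,10g-\tau\}$ by at most $10\max\{|\alpha|,|\alpha'|\}+O(\sqrt r)$.

At $r'=r+g$, both $z_0$ and $z_1$ are $O(\sqrt r)$, with a constant independent of $\alpha$ and $\alpha'$. Moreover, $g':=z_2(r')$ satisfies

$$|(g'-8r')-(g-8r)|\le10\max\{|\alpha|,|\alpha'|\}+O(\sqrt r).$$

For large $r$ this gives $|g'-8r'|\le r'$. So (8) holds at $r'$ for the triple $(z_2,z_0,z_1)$, and we can iterate.

After the first step, $\alpha$ and $\alpha'$ are $O(\sqrt{r_k})$. Thus $g-8r$ changes by $O(\sqrt{r_k})$ in step $k$. Since the $r_k$ grow geometrically, its accumulated value is also $O(\sqrt{r_k})$. Only the first step can introduce a dependence on $r_0$, and it does not do so under the last hypothesis. ∎

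Put $\chi_m:=-z_{1-m}$. On a step $k\equiv m\pmod3$, this signal is $\approx$ a triangular pulse with slopes $1$ and $-10$. The peak is $80r_k/11$, at time $91r_k/11$. On the other steps, $\chi_m\lesssim0$.

### 5.3 A discrete-time system that recognizes $E$

The next lemma must handle arbitrary initial states, including those that encode no configuration of a machine.

**Lemma 5.4.** Let $E$ be an effective $F_\sigma$ set. There are a map $f:\mathbb R^d\times\mathbb R\to[0,1]^d$ built from rational affine functions by maxima and minima, a point $\xi^*\in[0,1]^d$, a coordinate $o$, and $\varepsilon_0>0$, with the following properties. Let $\lambda\in[1,2]$ and $\lambda_n=\lambda+O(4^{-n})$. Suppose that, for some $\varepsilon$,

$$|\xi_{n+1}-f(\xi_n,\lambda_n)|\le\varepsilon4^{-n}\qquad(n\ge0). \tag{10}$$

(i) If $\lambda\in E$, then the $o$-coordinate $o_n$ of $\xi_n$ tends to $0$.

(ii) If $\lambda\notin E$, $\varepsilon\le\varepsilon_0$ and $|\xi_0-\xi^*|\le\varepsilon_0$, then $\limsup o_n=1$.

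*Proof.* **A list of intervals.** We may assume that the $U_m$ decrease and lie in $(0,3)$. Consider intervals $T=[\rho-2^{-s},\rho+2^{-s}]$ with $\rho\in2^{-s}\mathbb Z$. Let $4T$ be the concentric closed interval of four times the radius.

At stage $s=1,2,\dots$, and for each $m\le s$, list those $T$ of radius $2^{-s}$ that satisfy two conditions. First, $4T$ lies in the part of $U_m$ enumerated within $s$ steps. Second, $T$ is not covered by the intervals listed for $m$ at earlier stages.

Each point of $U_m$ has a neighborhood that is covered after finitely many stages. It therefore belongs to at least one $T$ listed for $m$, and to only finitely many of the corresponding $4T$. Counting all $m$, with repetitions, we obtain:

- if $\lambda\notin E$, then $\lambda$ lies in infinitely many listed $T$;
- if $\lambda\in E$, then $\lambda$ lies in only finitely many of the $4T$.

**A machine.** Write the center of a listed interval as $\rho=\rho_0+\sum_{i=1}^s\rho_i2^{-i}$, with $\rho_0\in\{0,1,2\}$ and $\rho_i\in\{0,1\}$. Let "sat" denote clipping to $[-4,4]$. Associate with $T$ the following commands to a register $v$:

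1. wait $s$ times;
2. load $v:=\lambda-\rho_0$;
3. perform $v:=\operatorname{sat}(2v-\rho_i)$ for $i=1,\dots,s$;
4. *test*.

Waiting and testing leave $v$ unchanged. At the test, $v=\operatorname{sat}(2^s(\lambda-\rho))$.

The resulting sequence of commands is computable. Counter machines can carry out any computation [12]. So there is a nonhalting counter machine, started with zero counters, whose control states issue these commands in order, with additional waits between them.

Encode its control state by a unit vector, a counter value $n$ by $2^{-n}$, and $v$ by $(v+4)/8$. Call the combined vector $\zeta$, and let $\zeta^0$ encode the initial configuration.

Let $R_{a,b}$ be the continuous ramp that equals $0$ below $a$, equals $1$ above $b$, and is affine between. Define, coordinatewise,

$$[q;X,Y]:=\max\{\min\{1-q,X\},\,\min\{q,Y\}\}.$$

For $X,Y\in[0,1]$, this selects $X$ when $q=0$ and $Y$ when $q=1$. It never exceeds $\max\{X,Y\}$.

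Read the control bits, and test the counters for zero, through $R_{0.6,0.8}$. Boolean operations and selections then give a map $\Psi(\zeta,\lambda)$ into the unit cube, built from maxima and minima, with this property. Suppose that the control bits have error at most $0.1$, and the counters have relative error at most $0.1$. Then $\Psi$ returns the correct next control bits and executes the current command. It also multiplies each counter coordinate by the correct factor $\frac12$, $1$ or $2$, and clips it to $[0,1]$.

**Restarts.** Add a timer $\pi$, a seed $\sigma$, a flag $\omega$, and the output $o$. Define $f$ by first clipping all coordinates of $\xi$ to $[0,1]$ and then setting

$$(\zeta,\pi,\sigma)_{\rm new}=\Big[R_{0.6,0.8}(\pi);\ \big(\Psi(\zeta,\lambda),\,\min\{1,2\pi\},\,\sigma\big),\ \big(\zeta^0,\,\sigma/2,\,\sigma/2\big)\Big],$$

$$\omega_{\rm new}=\max\big\{\min\{\omega,\,1-R_{0.55,0.6}(\pi)\},\ R_{0.8,0.9}(\pi)\big\},$$

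$$o_{\rm new}=\min\big\{R_{0.8,0.9}(\pi),\ R_{0.8,0.9}(\omega),\ \operatorname{test}(\zeta),\ 1-R_{2,3}(|v|)\big\}.$$

Here $\operatorname{test}(\zeta)$ is the maximum of $0$ and the read control bits whose command is a test. Clipping the $\xi_n$ preserves (10) and does not affect the conclusions. We therefore assume $\xi_n\in[0,1]^d$.

Call $m$ a *reset* if $\pi_m\ge0.8$. Suppose that $m$ is a reset, that $\pi_i\le0.6$ for $m<i<n$, and that $\varepsilon2^{-m}$ is small. We claim that $\zeta_n$ encodes configuration number $l=n-m-1$ of the machine.

Indeed, a counter has value at most $i$ at index $i+1$. The error in (10) therefore adds at most $\varepsilon2^{-i}$ to its relative error. Halving, doubling and clipping do not increase relative errors. The total is at most $2\varepsilon2^{-m}\le0.1$, which proves the claim by induction.

If configuration $l$ is the test of $T$, then $v$ was loaded after index $m+s$ and has since been doubled $s$ times. Hence

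$$v_n=\operatorname{sat}(2^s(\lambda-\rho))+O(2^s4^{-m-s})=\operatorname{sat}(2^s(\lambda-\rho))+O(4^{-m}). \tag{11}$$

**Proof of (i).** Suppose that $o_{\rm new}>0$ at infinitely many indices $n$. Each is a reset, and so halves $\sigma$. Since $\sigma$ can increase only through summable errors, $\sigma_n\to0$.

For a large such $n$, let $m<n$ be the last index with $\pi_m>0.6$. Then $m\to\infty$ as $n\to\infty$. Between $m+1$ and $n$, the flag can increase only through errors, and yet $\omega_n>0.8$. Hence $\omega_{\rm new}>0$ at index $m$. Together with $\pi_m>0.6$, this forces $\pi_m>0.8$.

So $m$ is a reset, and the preceding claim applies. Moreover,

$$0.8<\pi_n\le2^l\Big(\sigma_m+\sum_{i\ge m}\varepsilon4^{-i}\Big),$$

which shows that $l\to\infty$. Configuration $l$ is a test, and $|v_n|<3$. By (11), $\lambda\in4T$. This happens for infinitely many entries of the list, so $\lambda\notin E$.

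Thus, for $\lambda\in E$, we eventually have $o_{\rm new}=0$, and $o_n\to0$.

**Proof of (ii).** Let $\xi^*$ have $\pi=\sigma=1$ and all other coordinates zero. Without errors, $\pi_i$ and $\sigma_i$ are powers of $\frac12$ that are at least $2^{-i}$. The same relative error estimate keeps them within ten percent of these values if $\varepsilon_0$ is small.

Consequently, $\pi_i$ is always at most $0.55$ or at least $0.9$, and resets occur at their error-free times. Also $\omega_i\ge0.9$ for $i\ge1$. The $l$th run starts with $\pi$ near $2^{-l}$ and ends at configuration $l$. For infinitely many $l$, that configuration tests an interval containing $\lambda$. For large such $l$, (11) gives $|v|\le2$, and so $o_{\rm new}=1$. ∎

### 5.4 Closing the loop

*Proof of Theorem 3.* Clearly (b) implies (c).

For (c) implies (a), add the variables $1/x_j$, so that the system becomes polynomial with rational coefficients. Solutions of such systems are computable from the time and the initial data on their interval of existence [8]. We may include $\lambda$ among those data. Hence the sets

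$$U_m=\{\lambda:\ |u(t)|>me^{-t/m}\text{ for some rational }t\ge0\}$$

can be enumerated as required. The solution is eliminated exactly when $\lambda\notin\bigcap_mU_m$.

Now assume (a), and take $f$ from Lemma 5.4.

**The network.** Start with the reference detector, the unit cell and the clock. Add memories $P$ and $P'$ with inputs $\chi_2$ and $\chi_2+\Lambda/100$. Define the signals

$$\Theta:=\frac{99}{80}P,\qquad\Theta':=\frac{9900}{91}(P'-P).$$

Add two vectors $A,B$ of $d$ memories each, and make $\tilde A,\tilde B$ into signals by Lemma 5.1. Multiplying the constant terms in the formula for $f$ by $\Theta$ gives a Lipschitz function $F$, built from linear forms by maxima and minima, such that

$$F(B,\Theta,\Theta')=\Theta\Big[\mathbf 1+f\Big(\frac{9^3B}{\Theta}-\mathbf 1,\ \frac{\Theta'}{\Theta}\Big)\Big]\qquad\text{for }\Theta>0 .$$

Give $A$ and $B$ the respective inputs

$$\min\{\chi_0,\ F(\tilde B,\Theta,\Theta')\},\qquad\min\{\chi_1,\ \tilde A\},$$

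coordinatewise. There is no circularity in the Lipschitz constants, because part 3 of Lemma 5.1 holds whatever these inputs are. Finally, add an output clone with $w\approx\epsilon\phi$, where

$$\phi:=\min\Big\{\frac t{200}-|z-(8t,0,0)|,\ \ 9^3\tilde B_o-\frac32t\Big\}. \tag{12}$$

All other clones decay with exponent at most $-1/2$. Put $\theta=\min\{\epsilon/200,\,1/2\}$.

**The set $\Omega$.** At a large time $t_0$, prescribe

$$L_{\rm ref}=2t_0,\quad L_{\rm unit}=t_0,\quad z=(8t_0,0,0),\quad\Theta=\Theta'=t_0,\quad A=B=9^{-3}t_0(\mathbf 1+\xi^*).$$

Set each remaining level equal to its input expression (7), in order of construction. Then put $w_i=t_0-\sum_j\gamma_{ij}L_j$ and $y_j=1$.

Every detector that is not a memory now has $e_j=L_j$. The clock inputs are $(t_0,-79t_0,t_0)$, and all $\chi_m\le0$, so every memory has $e_j\le L_j$.

Let $\Omega$ be the open unit ball around this state in the coordinates $(w,L,\ln y)$. It does not depend on $\lambda$, and its defects are bounded independently of $t_0$. Lemma 5.3 applies to its solutions with $r_0=t_0$.

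**One period of the clock.** Consider any solution to which Lemma 5.3 applies. For solutions from $\Omega$, the constants below are independent of $t_0$. For other solutions, they may depend on the solution and thus absorb any initial time interval.

Let $k=3n$ with $n\ge1$. Up to the end of step $k$, the inputs of $P$ and $P'$ have their maxima, within our errors, at the peak of $\chi_2$ in step $k-1$. This peak is $\approx80r_k/99$, at time $\approx t_n:=91r_k/99$. To check this for $P'$, note that $\Lambda/100$ has slope at most $0.02$, and is $\lesssim0.18\,r_k$ throughout step $k$. Hence, on step $k$,

$$\Theta\approx r_k,\qquad\Theta'\approx\lambda_nr_k,\qquad\lambda_n:=\Lambda(t_n)/t_n=\lambda+O(4^{-n}).$$

For solutions from $\Omega$, this also holds for $n=0$, with $\lambda_0=1$.

The input of $A$ is $\lesssim2r_{k'}$ on each step $k'\equiv0\pmod3$, and is $\lesssim0$ on other steps. The input of $B$ is $\lesssim A$. Therefore

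$$0\lesssim A(r_k),\,B(r_k)\lesssim2\cdot9^{-3}r_k .$$

The input of $B$ is $\lesssim0$ on steps $k-1$ and $k$, so $B\approx B(r_k)$ there. Since $r_k-r_{k-1}\gtrsim B(r_k)$, it follows that $\tilde B\approx B(r_k)$ on step $k$. For $n=0$ and solutions from $\Omega$, this follows directly from $r_0=t_0$.

Define

$$\xi_n:=9^3B(r_k)/r_k-\mathbf 1,\qquad F_n:=r_k\big(\mathbf 1+f(\xi_n,\lambda_n)\big)\in[r_k,2r_k]^d .$$

On step $k$, the input of $A$ is $\approx\min\{\chi_0,F_n\}$. The pulse reaches $\approx2r_k$ at time $3r_k$, and $F_n$ dominates the old contents of $A$. Thus $A\approx F_n$ on $[3r_k,r_{k+3}]$. Consequently $\tilde A\approx F_n$ on $[5r_k,r_{k+3}]$, an interval that contains step $k+1$.

During step $k+1$, the pulse $\chi_1$ writes this value into $B$, which keeps it through step $k+2$. So $B(r_{k+3})\approx F_n$. Dividing by $r_{k+3}\approx9^3r_k$ gives

$$|\xi_{n+1}-f(\xi_n,\lambda_n)|\le Cr_{3n}^{-1/2}\le Cr_0^{-1/2}4^{-n}.$$

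Hence $(\xi_n)$ satisfies (10).

**Rates in $E$.** Let $\lambda\in E$, and take any solution. We show that $\phi\le-t/200$ for all large $t$. By (12), we need only consider times at which

$$|z-(8t,0,0)|<t/100 . \tag{13}$$

If these times are bounded, we are done. Otherwise Lemma 5.3 applies, and Lemma 5.4(i) gives $o_n\to0$.

A large time satisfying (13) cannot lie in a step congruent to $1$ modulo $3$, because $z_0\lesssim0$ on such steps. So it lies in step $k-1$ or step $k$, for some $k=3n$. In the first case $z_1\approx r_k-t$, and in the second $r_k\le t$. In both cases $r_k\lesssim1.01\,t$. Therefore

$$9^3\tilde B_o\le9^3B_o\approx r_k(1+o_n)\lesssim1.01\,t\,(1+o_n).$$

The second entry of (12) is then at most $-0.4\,t$ for large $t$. This proves the first assertion of (b).

**Rates outside $E$.** Fix $t_0$ so large that the errors for all solutions from $\Omega$ meet the hypotheses of Lemma 5.4(ii). If $\lambda\notin E$, then $\limsup o_n=1$. At $t=r_{3n}$, (9) and (12) give

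$$\phi\approx\min\{t/200,\ (o_n-\tfrac12)t\}.$$

Hence $\limsup\phi/t\ge1/200$, which proves the second assertion of (b). ∎

**Corollary 5.5.** There is a network whose elimination set meets $[1,2]$ exactly in the middle-thirds Cantor set. There is also a fixed network, with rational parameters, for which no algorithm decides from a rational $\lambda\in[1,2]$ whether all solutions are eliminated.

*Proof.* Apply Theorem 3 to the Cantor set, and to the set

$$\{1+1/n:\ \text{the $n$th Turing machine halts}\}.$$

The latter is the union of a computable sequence of finite sets of rationals, so it is an effective $F_\sigma$ set. ∎

## References

[1] C.F. Arias, M.A. Herrero, J.A. Cuesta, F.J. Acosta, and C. Fernández-Arias. The growth threshold conjecture: a theoretical framework for understanding T-cell tolerance. *R. Soc. Open Sci.*, 2:150016, 2015.

[2] A. Bernard and A. El Kharroubi. Régulations déterministes et stochastiques dans le premier "orthant" de $\mathbb R^n$. *Stochastics Stochastics Rep.*, 34:149–167, 1991.

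[3] D. Bertsekas and R. Gallager. *Data Networks*. Prentice Hall, second edition, 1992.

[4] V.D. Blondel, O. Bournez, P. Koiran, and J.N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci.*, 62:442–462, 2001.

[5] M. Bramson, J.G. Dai, and J.M. Harrison. Positive recurrence of reflecting Brownian motion in three dimensions. *Ann. Appl. Probab.*, 20:753–783, 2010.

[6] M.S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.*, 138:67–100, 1995.

[7] D. Gamarnik and D. Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694, 2010.

[8] D.S. Graça, N. Zhong, and J. Buescu. Computability, noncomputability and undecidability of maximal intervals of IVPs. *Trans. Amer. Math. Soc.*, 361:2913–2927, 2009.

[9] Z. Grossman and W.E. Paul. Adaptive cellular interactions in the immune system: the tunable activation threshold and the significance of subthreshold responses. *Proc. Natl. Acad. Sci. USA*, 89:10365–10369, 1992.

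[10] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.*, 132:113–128, 1994.

[11] M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

[12] M.L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] M.A. Nowak, R.M. Anderson, A.R. McLean, T.F.W. Wolfs, J. Goudsmit, and R.M. May. Antigenic diversity thresholds and the development of AIDS. *Science*, 254:963–969, 1991.

[14] N. O'Connell and M. Yor. Brownian analogues of Burke's theorem. *Stochastic Process. Appl.*, 96:285–304, 2001.

[15] I.O. Shevchenko, J. Liu, and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

[16] H.L. Smith. Oscillations and multiple steady states in a cyclic gene model with repression. *J. Math. Biol.*, 25:169–190, 1987.

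[17] E.D. Sontag. A remark on incoherent feedforward circuits as change detectors and feedback controllers. arXiv:1602.00162, 2016.

[18] E.D. Sontag. A dynamic model of immune responses to antigen presentation predicts different regions of tumor or pathogen elimination. *Cell Systems*, 4:231–241, 2017.

[19] P.Y. Yu and E.D. Sontag. On non-monotonic steady state response curves. arXiv:2610.04029, 2026.
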